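# Importance sampling for α-stable posteriors: a logarithmic barrier for Gaussian proposals and a scheme that removes it

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear population Monte Carlo (NPMC) method has been recommended for Bayesian inference in $\alpha$-stable models with a small stability index. Its error bound, of order nearly $M^{-1/2}$ for $M$ samples, assumes bounded weights. It is shown that this assumption fails for the stable posterior itself, and the true rate is determined. For $T$ fixed observations and clipping parameter $M_T$, the error at every iteration is asymptotic to an explicit multiple of $[\log(M/M_T)]^{-T}$. For data generated from the prior, the least average error in posterior interval probabilities attainable with any log-concave proposal has exact order $1/\log M$. A proposal anchored at the observations is then shown to restore the rate $M^{-1/2}$ on the whole range $0<\alpha\le2$, with an average constant polynomial in $T$ and no additional evaluations of the stable density. The proof rests on a sharp inequality valid for every location model with unimodal prior and noise.

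## 1. Introduction

### 1.1. α-stable distributions with a small index

In the 0-parameterization, the stable law with parameters $\theta=(\alpha,\beta,\gamma,\delta)$, $\alpha\ne1$, has characteristic function

$$
\Phi(u)=\exp\left\{i\zeta u-\gamma^\alpha|u|^\alpha\left[1-i\beta\tan\tfrac{\pi\alpha}2\operatorname{sign}u\right]\right\},\qquad \zeta=\delta-\beta\gamma\tan\tfrac{\pi\alpha}2 .
$$

The law for $\alpha=1$ is obtained by continuity in $\theta$, and there we put $\zeta=\delta$. For $\alpha\ne1$, $\zeta$ is the location parameter of the classical 1-parameterization. The probability density function (pdf) $f_\theta$ is smooth and unimodal [2, 3].

As $\alpha\to0$, the variable $(|Y-\zeta|/\gamma)^{-\alpha}$ becomes standard exponential [4]. A positive fraction of a sample therefore lies exponentially close to $\zeta$, in terms of $1/\alpha$. The likelihood has a narrow ridge along each curved surface $\zeta(\theta)=y_t$, and it has long been known to be unbounded [5].

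### 1.2. Monte Carlo estimation of the parameters

Stable posteriors have been approximated by Gibbs sampling [6], Metropolis–Hastings (MH) random walks [7] and likelihood-free methods [8]. Koblents, Míguez, Rodríguez and Schmidt [1] applied the NPMC method of [9], which combines adaptive Gaussian proposals with clipped importance weights. They used a uniform prior extending to $\alpha=0$ and emphasized small $\alpha$. They also proved a general error bound of order $M^{-1/2+\upsilon}$, for any $\upsilon>0$, assuming bounded weights. This leaves open the rate at which their algorithm converges on their posterior.

Later work does not supply that rate. The analysis in [10] retains bounded weights. The rates in [11] require weight moments of order above one, and the error analysis under random observations in [12] assumes a square-integrable likelihood. We shall see that these conditions all fail here. Chatterjee and Diaconis [13] relate the required sample size to the distribution of the log-weights, and we use their truncation idea. The work [14] studies a different computational effect of heavy tails, namely local modes at outliers in Student models.

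Mixture proposals are classical [15, 16], and so is sampling a product of densities through a randomly chosen factor [17]. Omitting the largest factor is a known remedy for unbounded likelihoods [18]. Our proposal applies these ideas. The new part is its analysis, together with the lower bounds for the existing samplers.

### 1.3. Contributions and organization of the paper

Section 2 introduces the anchored proposal. We prove that its expected maximal weight is at most $(T+1)^2$ in every unimodal location model, with a sharp constant (Theorem 1). For the full stable model we obtain the bound $CT^5$, and hence the usual Monte Carlo rate (Theorem 2).

Section 3 determines the exact asymptotic error of the algorithm of [1], including its adaptive iterations (Theorem 3). It then shows that no choice of Gaussian proposal avoids a sample size exponential in $1/\alpha$ (Theorem 4). Section 4 concludes, and the appendices contain the proofs.

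## 2. Algorithm

### 2.1. Bayesian inference in α-stable models

Write $\psi=(\alpha,\beta,\gamma)$. As in [1], the prior $p(\theta)=p(\psi)p_0(\delta)$ is uniform on

$$
\mathsf S=(0,2]\times[-1,1]\times(0,G]\times(-D,D).
$$

Given observations $\mathbf y=(y_1,\dots,y_T)$, $T\ge2$, define

$$
\mathcal L(\theta)=\prod_{t=1}^Tf_\theta(y_t),\qquad Z=\int_{\mathsf S}\mathcal L(\theta)\,d\theta,\qquad \Delta=\min_{j\ne t}|y_j-y_t| .
$$

If $\Delta>0$, then $0<Z<\infty$ (Appendix A), and the posterior pdf is $\pi=\mathcal L/Z$ on $\mathsf S$. We write $(\varphi,\mu)=\int\varphi\,d\mu$. Unless the data are declared fixed, $\mathbb P$ and $\mathbb E$ refer to the simulation design of [1]: $\theta$ is drawn from the prior, $\mathbf y$ is drawn given $\theta$, and the sampler is run on $\mathbf y$.

We measure the accuracy of posterior interval probabilities by

$$
d(\hat\pi,\pi)=\sup_{B\in\mathcal B}|\hat\pi(B)-\pi(B)| .
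$$

Here $\mathcal B$ consists of the sets $\{\theta\in\mathsf S:a^\top\theta\in I\}$ and $\{\theta\in\mathsf S:\zeta(\theta)\in I\}$, where $a\in\mathbb R^4$ and $I$ is an interval. Constants $C$ depend only on $G$ and $D$ and may change between occurrences. Subscripts indicate further dependence.

### 2.2. Population Monte Carlo with anchored proposals

Let $\nu(\psi)\propto(\alpha\gamma)^{-1/2}$ be a pdf on the range of $\psi$. The *anchored proposal* is

$$
q^*(\theta)=\nu(\psi)\,\frac{p_0(\delta)+\sum_{t=1}^Tf_\theta(y_t)}{T+1},\qquad\delta\in\mathbb R. \tag{1}
$$

To sample it, draw $\psi\sim\nu$ and a uniform index $J\in\{0,\dots,T\}$. If $J=0$, draw $\delta\sim p_0$. Otherwise simulate a stable variable $X$ with parameters $(\psi,0)$ by the method of [19], and set $\delta=y_J-X$. Evaluating (1) uses only the $T$ density values already needed for the likelihood.

**Algorithm 1.** Fix $1\le M_T\le M$. For $\ell=1,2,\dots$:

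1. Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from $q_\ell$.
2. Compute $w_i\propto\mathcal L(\theta^{(i)})/q_\ell(\theta^{(i)})$, with $w_i=0$ outside $\mathsf S$.
3. Let $\tau$ be the $M_T$-th largest weight. Output the probability measure $\bar\pi_\ell$ that gives $\theta^{(i)}$ a mass proportional to $\min(w_i,\tau)$.
4. Compute the mean $\mu_\ell$ and covariance $\Sigma_\ell$ of $\bar\pi_\ell$.

The *original scheme* [1] takes $q_1=p$, and $q_{\ell+1}$ is $\mathcal N(\mu_\ell,\Sigma_\ell)$ truncated to $\mathsf S$. The *anchored scheme* takes $q_1=q^*$ and $q_{\ell+1}=\frac12q^*+\frac12\mathcal N(\mu_\ell,\Sigma_\ell)$. If $\Sigma_\ell$ is singular we set $q_{\ell+1}=q_1$, and if $\tau=0$ the output is an arbitrary probability measure on $\mathsf S$. The choice $M_T=1$ means no clipping.

### 2.3. Convergence of the anchored scheme

We begin with a result that is not specific to stable laws.

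**Theorem 1.** *Let $f_0,\dots,f_T$ be arbitrary unimodal pdfs on $\mathbb R$. Let $\delta\sim f_0$ and $y_t=\delta+X_t$, where $X_t\sim f_t$ and $\delta,X_1,\dots,X_T$ are independent. Put*

$$
q(\delta|\mathbf y)=\frac{f_0(\delta)+\sum_{t=1}^Tf_t(y_t-\delta)}{T+1}.
$$

*Then the posterior pdf satisfies*

$$
\mathbb E\left[\operatorname*{ess\,sup}_\delta\frac{p(\delta|\mathbf y)}{q(\delta|\mathbf y)}\right]\le(T+1)^2,
$$

*and equality is attained for suitable $f_0,\dots,f_T$.*

The proof is in Appendix B. The densities may be unbounded and may have arbitrary tails and scales, which is what allows $\alpha$ to approach zero. For the stable model, let

$$
K=K(\mathbf y)=\sup_{\theta\in\mathsf S}\pi(\theta)/q^*(\theta).
$$

**Theorem 2.** *We have $K<\infty$ whenever $\Delta>0$, and*

$$
\mathbb E[K]\le CT^5. \tag{2}
$$

*At every iteration of the anchored scheme,*

$$
\mathbb E[d(\bar\pi_\ell,\pi)\mid\mathbf y]\le C\left(\sqrt{\frac KM}+K\,\frac{M_T-1}M\right). \tag{3}
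$$

*The same bound holds for $|(\varphi,\bar\pi_\ell)-(\varphi,\pi)|$, for each measurable $\varphi$ with $|\varphi|\le1$.*

The proof is in Appendix C. Under the condition $M_T\le\sqrt M$ of [1], the average error is at most $CT^5/\sqrt M$. Without clipping it is at most $CT^{5/2}/\sqrt M$. Moreover, (2) gives $\mathbb E[K\mid\alpha\le a]\le CT^5/a$. A sample size polynomial in $T$ and $1/a$ therefore suffices even conditionally on $\alpha\le a$.

## 3. Performance of the existing samplers

### 3.1. Performance of the original NPMC algorithm

In Sections 3.1 and 3.2 the data are fixed and satisfy the following assumption.

**A.1.** The observations are distinct, none equals $\pm D$, and at least one lies in $(-D,D)$.

Let $I_T=\int_0^\infty u^{T-1}\exp(-e^u)\,du$. Define a finite measure $\Lambda$ on the face $\alpha=0$ of the closure $\bar{\mathsf S}$ by

$$
(\varphi,\Lambda)=\frac{I_T}Z\sum_{j:|y_j|<D}\int_{-1}^1\int_0^G\varphi(0,\beta,\gamma,y_j)\prod_{t\ne j}\frac{1+\beta\operatorname{sign}(y_t-y_j)}{2e\,|y_t-y_j|}\,d\gamma\,d\beta .
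$$

Its total mass $\kappa=(1,\Lambda)$ is positive.

**Theorem 3.** *Assume A.1, and let $\varphi$ be continuous on $\bar{\mathsf S}$. Then*

$$
\lim_{s\to\infty}s^T\int_{\{\log\mathcal L>s\}}\varphi\,d\pi=(\varphi,\Lambda). \tag{4}
$$

*If $M/M_T\to\infty$, then at every fixed iteration $\ell$ of the original scheme,*

$$
\left(\log\frac M{M_T}\right)^T\big[(\varphi,\bar\pi_\ell)-(\varphi,\pi)\big]\longrightarrow\kappa\,(\varphi,\pi)-(\varphi,\Lambda)\quad\text{in probability}. \tag{5}
$$

The proof is in Appendix D. By (4), $\int\mathcal L^\varepsilon d\pi=\infty$ for every $\varepsilon>0$. Under any bounded proposal, the weights thus have no moment of order above one.

For $\varphi(\theta)=\alpha$, the limit in (5) is $\kappa\,(\alpha,\pi)>0$, so the posterior mean of $\alpha$ is overestimated with probability tending to one. The limit does not depend on $\ell$, so adaptation leaves the leading error unchanged. Choosing $M_T\approx\sqrt M$ multiplies that error by $2^T$ relative to no clipping.

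### 3.2. Performance of a Metropolis–Hastings random walk

Consider an MH chain whose initial and proposal pdfs are bounded by a common constant, as in [1]. The set $B_n=\{\theta\in\mathsf S:\mathcal L>n(\log n)^{T+1}\}$ has volume at most $Z/[n(\log n)^{T+1}]$. The state $\theta_n$ is the initial point or a proposed point, so a union bound gives $\mathbb P(\theta_n\in B_n)=O((\log n)^{-T-1})$. Comparison with (4) yields

$$
\liminf_{n\to\infty}(\log n)^T\sup_B|\mathbb P(\theta_n\in B)-\pi(B)|\ge\kappa .
$$

In contrast, the independence sampler with proposal $q^*$ has total variation error at most $(1-1/K)^n\le K/n$ after $n$ steps [20]. By (2), its average over the data is at most $CT^5/n$.

### 3.3. Performance of arbitrary log-concave proposals

The constant $\kappa$ can be very small for well separated data. We now show that the data produced by a small $\alpha$ cause errors of order one.

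A *log-concave sampler* chooses a log-concave pdf on $\mathsf S$, draws $M$ independent points from it, and outputs any probability measure $\hat\pi$ supported on those points. The pdf may depend arbitrarily on $\mathbf y$ and on earlier computations. This covers the original scheme after any number of iterations, with any transformation of the weights.

Let $P_T(u)$ be the probability that a binomial variable with parameters $T$ and $\exp(-e^u)$ is at least 2.

**Theorem 4.** *(a) For every log-concave sampler, $M\ge2$ and $0<\eta\le1$,*

$$
\mathbb E\big[(1-d(\hat\pi,\pi))\,\mathbf 1\{\Delta\le M^{-1-\eta}\}\big]\le CT^5\big(M^{-\eta/6}\log M\big)^{1/4}.
$$

*(b) For fixed $T$, every sequence of log-concave samplers, $0<\varepsilon<1$ and $0<b\le\infty$,*

$$
\liminf_{M\to\infty}\,(\log M)\,\mathbb P\big(d(\hat\pi,\pi)>1-\varepsilon,\ \alpha\log M\le b\big)\ge\frac12\int_0^bP_T(u)\,du .
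$$

*(c) The first iteration of the original scheme, with $M_T\le\sqrt M$, satisfies $\mathbb E[d(\bar\pi_1,\pi)]\le C_T/\log M$.*

*In particular, for each $T\ge2$, the least average error of a log-concave sampler has exact order $1/\log M$.*

The proof is in Appendix E. Part (a) gives an observable warning. Outside an event of polynomially small probability, two observations within $M^{-1-\eta}$ of each other imply a nearly maximal error.

For finite $b$, part (b) says that the error exceeds $1-\varepsilon$ with limiting probability at least $P_T(b)$, conditionally on $M\le e^{b/\alpha}$. For the value $T=30$ used in [1], $P_T(\log2)>0.92$. For any $0<c<1$, the choice $e^b=c\log T$ gives $P_T(b)\to1$ as $T\to\infty$. This is consistent with the loss of effective sample size at small $\alpha$ reported in [1].

### 3.4. Remarks

*Repeated observations.* Suppose a value $y_j\in(-D,D)$ occurs $k\ge2$ times. Consider the region where $\alpha\in[1/s,2/s]$, $|\beta|\le\frac12$, $\gamma\ge G/2$ and $y_j-\zeta\in[e^{-s},2e^{-s}]$. By Lemma 1(a), its contribution to $Z$ is at least a constant times $s^{-T-1}e^{(k-1)s}$ for large $s$. Hence $Z=\infty$, and there is no posterior to approximate. This is an instance of the phenomenon described in [21].

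*Approximate weights.* If the weights are computed up to factors in $[1-\epsilon,1+\epsilon]$, so are the clipped weights. The bound (3) then increases by at most $2\epsilon/(1-\epsilon)$.

*Scope.* Theorem 3 does not contradict the theorem in [1], whose hypothesis it shows to fail for this target. Theorem 4 does not cover mixtures of log-concave pdfs. We do not claim that the exponent in (2) is optimal, and we report no numerical experiments.

## 4. Conclusions

Under a uniform prior extending to $\alpha=0$, the ridges of the stable likelihood determine the asymptotic Monte Carlo error. The original NPMC scheme converges at an explicit logarithmic rate, and even an ideally tuned Gaussian proposal has a logarithmic average error. Anchoring the location at a random observation cancels the singular factor of the likelihood. This restores the rate $M^{-1/2}$ and reduces the dependence of the sample size on $1/\alpha$ from exponential to polynomial.

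## Appendix A. Uniform bounds for stable densities

Let $c(\theta)=\zeta$ if $\alpha\le\frac13$ and $c(\theta)=\delta$ otherwise. Write $f_\theta(y)=g_\psi(y-c(\theta))$.

**Lemma 1.** *(a) There is a continuously differentiable function $h(v;\alpha,\beta)$ on $\mathbb R\times[0,\frac13]\times[-1,1]$, with $|h|+|\nabla h|\le Ce^{-|v|/2}$, such that*

$$
g_\psi(x)=\frac\alpha{|x|}\,h\!\left(\alpha\log\frac{|x|}\gamma;\ \alpha,\ \beta\operatorname{sign}x\right),\qquad 0<\alpha\le\tfrac13,\ x\ne0,
$$

*and $h(v;0,\beta)=\frac{1+\beta}2\exp(-v-e^{-v})$.*

*(b) For $\alpha>\frac13$, the function $g_\psi(x)$ and its derivatives with respect to $\alpha$, $\beta$ and $\log\gamma$ are bounded in absolute value by $C\gamma^{-1}(1+|x|/\gamma)^{-5/4}$.*

*Proof.* By scaling, take $\gamma=1$.

(a) Put

$$
A=\big(1+\beta^2\tan^2\tfrac{\pi\alpha}2\big)^{1/2},\qquad\rho=\frac12+\frac{\arctan(\beta\tan\frac{\pi\alpha}2)}{\pi\alpha}\in[0,1].
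$$

Both extend smoothly to $\alpha=0$, where $A=1$ and $\rho=(1+\beta)/2$. A variable $X\sim g_\psi$ has characteristic function $\exp\{-A|u|^\alpha e^{-i\pi\alpha(\rho-1/2)\operatorname{sign}u}\}$. Its Mellin transform is [2, Theorem 2.6.3]

$$
\mathbb E[X^s;X>0]=A^{s/\alpha}\,\frac{\sin\pi\rho s}{\sin\pi s}\,\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)},\qquad-1<\operatorname{Re}s<\alpha .
$$

Let $h$ be the density of $\alpha\log X$ on $\{X>0\}$. By the reflection formula, $\int e^{zv}h\,dv$ equals

$$
\mathcal M(z)=A^z\,\Gamma(1-z)\,\Gamma(1+\alpha z)\int_0^\rho\cos(\pi\alpha zr)\,dr ,
$$

and this expression also defines $h$ at $\alpha=0$.

On $|\operatorname{Re}z|\le\frac12$, Stirling's formula gives $|\Gamma(1-z)|\le C(1+|z|)e^{-\pi|\operatorname{Im}z|/2}$. The product of the other factors, and its first derivatives in $(\alpha,\beta)$, are bounded by $C(1+|z|)e^{\pi|\operatorname{Im}z|/3}$. We may therefore differentiate $h=\frac1{2\pi i}\int e^{-zv}\mathcal M(z)\,dz$ under the integral sign. Integration along $\operatorname{Re}z=\frac12\operatorname{sign}v$ gives the stated bound.

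At $\alpha=0$, $\mathcal M(z)=\rho\,\Gamma(1-z)$, which is the transform of $\rho\exp(-v-e^{-v})$. Negative $x$ is handled by replacing $(X,\beta)$ with $(-X,-\beta)$.

(b) For $\delta=0$ and $u>0$,

$$
\log\Phi(u)=-u^\alpha-i\beta(1-\alpha)\tan\tfrac{\pi\alpha}2\int_0^1u^{\alpha+r(1-\alpha)}\log u\,dr ,
$$

and $\Phi(-u)=\overline{\Phi(u)}$. The factor $(1-\alpha)\tan\frac{\pi\alpha}2$ is smooth on $[\frac13,2]$, and all exponents of $u$ lie in $[\frac13,2]$.

The Fourier transforms of the four functions to be bounded are $\Phi$, $\partial_\alpha\Phi$, $\partial_\beta\Phi$ and $u\,\partial_u\Phi$. Each of these, denoted by $\Psi$, is continuous and satisfies

$$
|\Psi(u)|\le Ce^{-|u|^{1/3}/2},\qquad|\Psi^{(k)}(u)|\le C|u|^{1/4-k}e^{-|u|^{1/3}/2}\quad(k=1,2;\ u\ne0).
$$

The inverse transforms are thus bounded. For $|x|\ge1$, integration by parts bounds them by $|x|^{-1}\left|\int\Psi'(u)e^{-iux}du\right|$. The range $|u|\le1/|x|$ contributes at most $C|x|^{-1/4}$ to this integral. After a second integration by parts, the remaining range contributes at most $C|x|^{-1}|x|^{3/4}$. ∎

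In particular,

$$
|x|\,g_\psi(x)\le C\alpha\ \text{ for all }\psi,\qquad g_\psi\le C/\gamma\ \text{ for }\alpha>\tfrac13. \tag{6}
$$

Suppose $\Delta>0$, and let $y_j$ be an observation nearest to $c(\theta)$. All the others are at distance at least $\Delta/2$ from $c(\theta)$, so

$$
\prod_{t\ne j}f_\theta(y_t)\le(C\alpha/\Delta)^{T-1}. \tag{7}
$$

Since $\int f_\theta(y_j)\,d\delta=1$ for each $j$, it follows that

$$
\sup_\psi\int\mathcal L(\psi,\delta)\,d\delta\le C_{\mathbf y}. \tag{8}
$$

Thus $Z<\infty$. Also $Z>0$, because stable densities with $|\beta|<1$ are positive.

## Appendix B. Proof of Theorem 1

We use lower semicontinuous versions of unimodal functions, with values in $[0,\infty]$. Define

$$
W(v_0,\dots,v_T)=\frac{v_0\cdots v_T}{v_0+\dots+v_T},\qquad W(0)=0 .
$$

With $S_t=\sum_{j\ne t}v_j$, we have

$$
\partial_tW=\frac{S_t}{(S_t+v_t)^2}\prod_{j\ne t}v_j .
$$

Hence $W$ is locally Lipschitz on $[0,\infty)^{T+1}$ and nondecreasing in each argument. We extend it to infinite arguments by monotone limits.

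**Lemma 2.** *If each of $F_0,\dots,F_T$ is a sum of at most $k$ integrable unimodal functions, then*

$$
\int_{\mathbb R^T}\sup_{x\in\mathbb R}W\big(F_0(x),F_1(y_1-x),\dots,F_T(y_T-x)\big)\,d\mathbf y\le k\sum_{t=0}^T\prod_{j\ne t}\|F_j\|_1 .
$$

*Proof.* A unimodal $f$ is the increasing limit of the functions

$$
f^{(n)}(x)=\inf_z\big[\min(f(z),n)\mathbf 1\{|z|<n\}+n|x-z|\big].
$$

These are Lipschitz and compactly supported. They are unimodal, since each set $\{f^{(n)}\ge v\}$ is an intersection of intervals. By monotone convergence, we may assume that all summands have these properties.

Let $H(x,\mathbf y)$ be the expression under the supremum. It is Lipschitz and compactly supported in $x$, so $2\sup_xH\le\int|\partial_xH|\,dx$. We apply the chain rule on $\{H>0\}$, noting that $\partial_xH=0$ almost everywhere on $\{H=0\}$. We then integrate in $\mathbf y$ and substitute $x_0=x$, $x_t=y_t-x$. This gives

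$$
2\int\sup_xH\,d\mathbf y\le\sum_{t=0}^T\int\left[\int\frac{S_t\,|F_t'(x_t)|}{(S_t+F_t(x_t))^2}\,dx_t\right]\prod_{j\ne t}F_j(x_j)\,dx_j ,
$$

where $S_t=\sum_{j\ne t}F_j(x_j)$ does not depend on $x_t$ and may be taken positive.

Write $F_t=\sum_if_i$ with $f_i$ unimodal. The inner integral is at most $\sum_i\int S_t|f_i'|/(S_t+f_i)^2$. Each term is the total variation of the unimodal function $f_i/(S_t+f_i)$, which takes values in $[0,1]$. The inner integral is therefore at most $2k$. ∎

Let $m(\mathbf y)$ be the marginal pdf of the data. Then

$$
m(\mathbf y)\,\frac{p(\delta|\mathbf y)}{q(\delta|\mathbf y)}=(T+1)\,W\big(f_0(\delta),f_1(y_1-\delta),\dots,f_T(y_T-\delta)\big).
$$

Lemma 2 with $k=1$ proves the inequality.

For equality, let $f(x)=\frac12x^{-1/2}\mathbf 1_{(0,1)}(x)$. Take $f_t=f$ for $t\ge1$ and $f_0(\delta)=f(-\delta)$. Put $y_0=0$, and let $y_j$ be the least of $y_0,\dots,y_T$. As $\delta\uparrow y_j$, the function $W$ tends to $\prod_{t\ne j}f(y_t-y_j)$ for almost every $\mathbf y$. This product integrates to one over each of the $T+1$ regions determined by $j$. ∎

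## Appendix C. Proof of Theorem 2

Let $m$ now be the marginal pdf of the data in the stable model. Since $p(\psi)/\nu(\psi)=C\sqrt{\alpha\gamma}$,

$$
m(\mathbf y)K(\mathbf y)=C(T+1)\sup_{\theta\in\mathsf S}\sqrt{\alpha\gamma}\;W\big(p_0(\delta),f_\theta(y_1),\dots,f_\theta(y_T)\big). \tag{9}
$$

For every $j$, the factor $W$ is at most $p_0(\delta)\prod_{t\ne j}f_\theta(y_t)$. Hence (7) gives $K<\infty$ when $\Delta>0$.

The integral of (9) resembles a Shtarkov integral [22], and we bound it by the usual device of local envelopes. Split the range of $\psi$ at $\alpha=\frac13$. Partition both parts by regular grids in the coordinates $(\log\alpha,\beta,\log\gamma)$, with side lengths between $1/(2T)$ and $1/T$. Summing geometric series over the boxes $Q$ gives

$$
\sum_Q\sup_Q\sqrt{\alpha\gamma}\le CT^3. \tag{10}
$$

Fix $Q$ and $\psi_0\in Q$. We claim that the three coordinate derivatives of $g_\psi$ are bounded on $Q$ by a unimodal function $b_Q$ with $\|b_Q\|_1\le C$.

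If $\alpha_0>\frac13$, Lemma 1(b) gives $b_Q(x)=C\gamma_0^{-1}(1+|x|/\gamma_0)^{-5/4}$. Otherwise put $v=\alpha\log(|x|/\gamma)$ and $v_0=\alpha_0\log(|x|/\gamma_0)$, so that $|v|\ge|v_0|/e-\frac13$. By Lemma 1(a), the derivatives are at most

$$
C\frac\alpha{|x|}(1+|v|)e^{-|v|/2}\le C\frac{\alpha_0}{|x|}e^{-|v_0|/9}=:b_Q(x).
$$

This function decreases in $|x|$, with $b_Q(0)=\infty$. Substituting $v_0$ for $x$ shows that its integral is a constant, which proves the claim.

By the mean value theorem, $g_\psi\le F_Q:=g_{\psi_0}+3b_Q/T$ on $Q$. This envelope is a sum of two unimodal functions, and $\|F_Q\|_1\le1+C/T$. Also $|c(\theta)-\delta|\le G$, so $p_0(\delta)\le F_0(c(\theta))$ with $F_0=(2D)^{-1}\mathbf 1_{(-D-G,D+G)}$. Monotonicity of $W$ and Lemma 2 give

$$
\int\sup_{\psi\in Q,\,\delta}W\big(p_0(\delta),f_\theta(y_1),\dots,f_\theta(y_T)\big)\,d\mathbf y\le2(T+1)\Big(1+\frac GD\Big)\Big(1+\frac CT\Big)^T\le CT .
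$$

Together with (9) and (10), this proves (2).

For (3) we use a truncation argument in the manner of [13].

**Lemma 3.** *Fix the data and a proposal $q$ with $\pi\ll q$, and put $w=\pi/q$. For every $\lambda>0$, the output $\bar\pi$ of steps 1–3 satisfies*

$$
\mathbb E[d(\bar\pi,\pi)]\le C\sqrt{\lambda/M}+2\lambda(M_T-1)/M+4\pi(w>\lambda).
$$

*The same bound holds for a single test function with $|\varphi|\le1$.*

*Proof.* Let $w_i=w(\theta^{(i)})$, and let $U_\lambda$ be the measure giving mass $\min(w_i,\lambda)/M$ to $\theta^{(i)}$. For a Vapnik–Chervonenkis class of sets $B$ and a function $F\ge0$, the expected uniform error of the sample means of $F\mathbf 1_B$ is at most a constant times $\sqrt{(F^2,q)/M}$ [23, Theorems 2.6.4 and 2.14.1]. The class $\mathcal B$ is of this type, and $(\min(w,\lambda)^2,q)\le\lambda$. The truncation bias is at most $((w-\lambda)^+,q)\le\pi(w>\lambda)$. Therefore

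$$
\mathbb E[d(U_\lambda,\pi)]\le C\sqrt{\lambda/M}+\pi(w>\lambda).
$$

Next,

$$
|\min(w_i,\tau)-\min(w_i,\lambda)|\le(w_i-\lambda)^++\lambda\mathbf 1\{w_i>\tau\},
$$

and at most $M_T-1$ weights exceed $\tau$. Replacing $U_\lambda$ by $U_\tau$ thus adds at most $\pi(w>\lambda)+\lambda(M_T-1)/M$ to the expected error. Normalization adds at most $|U_\tau(\mathsf S)-1|\le d(U_\tau,\pi)$, and the resulting bound is trivial when $\tau=0$.

For a single $\varphi$, apply the same steps to $\varphi$ and to 1, using the variance in place of the uniform bound. ∎

In the anchored scheme $\pi/q_\ell\le2K$. Conditioning on the earlier iterations and taking $\lambda=2K$ gives (3). ∎

## Appendix D. Proof of Theorem 3

By linearity, assume $0\le\varphi\le1$.

**The tail limit.** By (8), the region $\gamma<e^{-s/4}$ has posterior mass $O(e^{-s/4})$, so we discard it. On the rest, (6) and (7) show that $\mathcal L\le C_{\mathbf y}e^{s/4}$ when $\alpha>\frac13$. For large $s$, only $\alpha\le\frac13$ contributes.

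Partition this region according to the observation $y_j$ nearest to $\zeta$ and the sign of $y_j-\zeta$. Substitute

$$
\alpha=u/s,\qquad y_j-\zeta=\pm\gamma e^{v/\alpha}.
$$

Then $d\alpha=du/s$ and $f_\theta(y_j)\,d\delta=h(v;\alpha,\pm\beta)\,dv$. By (6) and (7), $\mathcal L\le C_{\mathbf y}e^{s/4-sv/u}$. Thus $\log\mathcal L>s$ forces $v<-u/2$ for large $s$. After multiplication by $s^T$, the integrand in $(u,v,\beta,\gamma)$ is dominated by the integrable function

$$
C_{\mathbf y}\,u^{T-1}e^{-|v|/2}\,\mathbf 1\{v<-u/2\}.
$$

Fix $u>0$, $v<0$, $|\beta|<1$ and $\gamma>0$. As $s\to\infty$, both $\zeta$ and $\delta$ tend to $y_j$. In particular $y_j$ is eventually the nearest observation, and the constraint $|\delta|<D$ becomes $|y_j|<D$. Lemma 1(a) gives

$$
s\,f_\theta(y_t)\to u\,\frac{1+\beta\operatorname{sign}(y_t-y_j)}{2e\,|y_t-y_j|}\quad(t\ne j),\qquad\frac{\log\mathcal L}s\to-\frac vu .
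$$

The limiting domain is therefore $v<-u$. Summing over the two signs,

$$
\int_{-\infty}^{-u}[h(v;0,\beta)+h(v;0,-\beta)]\,dv=\exp(-e^u).
$$

Dominated convergence proves (4).

**One iteration.** Consider any deterministic sequence of proposals $q$ on $\mathsf S$, bounded above and below by fixed positive constants. Put $w=\pi/q$ and

$$
R_\varphi(\lambda)=(\varphi\,(w-\lambda)^+,q)=\int\varphi\,(1-\lambda/w)^+\,d\pi .
$$

The difference $\log w-\log\mathcal L$ is uniformly bounded. For $\lambda>e$,

$$
\Big(1-\frac1{\log\lambda}\Big)\mathbf 1\{w>\lambda\log\lambda\}\le(1-\lambda/w)^+\le\mathbf 1\{w>\lambda\}.
$$

Hence (4) gives, uniformly over these proposals,

$$
(\log\lambda)^TR_\varphi(\lambda)\to(\varphi,\Lambda). \tag{11}
$$

Let $n=M/M_T$, $s=\log n$ and $\lambda_\pm=n^{1\pm\varepsilon}$, with $0<\varepsilon<\frac12$. We first show that $\mathbb P(\lambda_-\le\tau\le\lambda_+)\to1$.

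The expected number of weights above $\lambda_+$ is at most $M/\lambda_+=M_Tn^{-\varepsilon}$. Therefore $\mathbb P(\tau>\lambda_+)\le n^{-\varepsilon}$. For the other direction, let $\lambda'=n^{1-\varepsilon/2}$. By (11), for large $n$ and some $c_\varepsilon>0$,

$$
\lambda'\,q(w>\lambda_-)\ge R_1(\lambda_-)-R_1(\lambda')\ge c_\varepsilon\kappa\,s^{-T}.
$$

The number of weights above $\lambda_-$ is thus binomial with mean at least $c_\varepsilon\kappa M_Tn^{\varepsilon/2}s^{-T}$. By Chebyshev's inequality, it exceeds $M_T$ with probability tending to one.

With $U_\lambda$ as in Lemma 3, $(\varphi,U_\lambda)$ has mean $(\varphi,\pi)-R_\varphi(\lambda)$ and variance at most $\lambda/M$. Since $\lambda_-/M\le n^{-\varepsilon}$,

$$
s^T[(\varphi,U_{\lambda_-})-(\varphi,\pi)]\to-(1-\varepsilon)^{-T}(\varphi,\Lambda)\quad\text{in probability}.
$$

When $\lambda_-\le\tau\le\lambda_+$, we have $0\le(\varphi,U_\tau-U_{\lambda_-})\le(\varphi,U_{\lambda_+}-U_{\lambda_-})$. By (11), the mean of the last expression, multiplied by $s^T$, tends to $[(1-\varepsilon)^{-T}-(1+\varepsilon)^{-T}](\varphi,\Lambda)$. Markov's inequality, followed by $\varepsilon\downarrow0$, gives

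$$
s^T[(\varphi,U_\tau)-(\varphi,\pi)]\to-(\varphi,\Lambda)\quad\text{in probability}.
$$

Applying this to the numerator and denominator of $(\varphi,U_\tau)/(1,U_\tau)$ proves (5) for these proposals. As the sequence was arbitrary, the convergence is uniform over proposals with the given bounds.

**All iterations.** The prior satisfies such bounds. If (5) holds at iteration $\ell$, then $(\mu_\ell,\Sigma_\ell)$ converges in probability to the posterior mean and covariance. The latter is positive definite, because $\pi$ has a density. With probability tending to one, $q_{\ell+1}$ is then bounded above and below on $\mathsf S$ by fixed positive constants. Conditioning on $q_{\ell+1}$ completes the induction. ∎

## Appendix E. Proof of Theorem 4

The next lemma expresses the curvature of the ridges.

**Lemma 4.** *For every unit vector $a\in\mathbb R^4$ and every interval $I$,*

$$
\nu\Big\{\psi:\ \alpha\le\tfrac13,\ \ a_1\alpha+a_2\beta+a_3\gamma+a_4\beta\gamma\tan\tfrac{\pi\alpha}2\in I\Big\}\le C|I|^{1/4}.
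$$

*Proof.* We may assume $0<\varepsilon:=|I|^{1/2}\le\frac14$. Under $\nu$ the coordinates are independent, and each gives mass at most $C\sqrt x$ to an interval of length $x$. Put $V=a_3+a_4\beta\tan\frac{\pi\alpha}2$.

If $|V|>\varepsilon$, then given $(\alpha,\beta)$ the variable $\gamma$ is confined to an interval of length at most $\varepsilon$. This case contributes at most $C\sqrt\varepsilon$.

Now let $|V|\le\varepsilon$. If $\max(|a_1|,|a_2|)\ge\frac12$, then $a_1\alpha+a_2\beta$ is confined to a fixed interval of length $C\varepsilon$, which has probability at most $C\sqrt\varepsilon$.

Otherwise $\max(|a_3|,|a_4|)\ge\frac12$. Since $|\beta\tan\frac{\pi\alpha}2|\le1$, the condition $|V|\le\frac14$ forces $|a_4|\ge\frac14$. Given $\alpha$, the variable $\beta$ is then confined to an interval of length $C\varepsilon/\alpha$. The probability is at most $C\int_0^2\min(1,\varepsilon/\alpha)\,\alpha^{-1/2}d\alpha\le C\sqrt\varepsilon$. ∎

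We also use two facts from [24, Theorem 5.14 and Lemma 5.7]. A log-concave pdf on $\mathbb R^4$ with covariance $\Sigma$ is bounded by $C(\det\Sigma)^{-1/2}$. For $x>1$, each of its linear marginals is more than $x$ standard deviations from its mean with probability at most $e^{1-x}$.

**Part (a).** Put $\sigma=M^{-\eta/6}$, $r_0=M^{-1-\eta}$ and $r_1=r_0/\sigma$. Let $\hat y$ be the smaller member of the closest pair of observations, and define

$$
A'=\{\theta\in\mathsf S:|\zeta-\hat y|\le r_1\},\qquad A=A'\cap\{\alpha\le\tfrac13\}.
$$

Suppose that $\Delta\le r_0$ and the true parameter is not in $A$. Then some pair satisfies $|y_t-y_j|\le r_0$, with either $\alpha>\frac13$, or $\alpha\le\frac13$ and $|y_t-\zeta|>r_1$. Conditioning on $(\theta,y_j)$ and using (6) gives

$$
\mathbb E[\pi(A^c)\mathbf 1\{\Delta\le r_0\}]=\mathbb P(\theta\notin A,\ \Delta\le r_0)\le CT^2\Big(\mathbb E\min\big(1,\tfrac{r_0}\gamma\big)+\frac{r_0}{r_1}\Big)\le CT^2\sigma . \tag{12}
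$$

The last step uses $\mathbb E\min(1,r_0/\gamma)\le C\sqrt{r_0}$.

Now condition on $\mathbf y$ and on the proposal, whose covariance is $\Sigma$. There are two cases.

*All eigenvalues of $\Sigma$ are at least $\sigma^2$.* The proposal is bounded by $C\sigma^{-4}$, and $A'$ has volume at most $Cr_1$. Some sample falls in $A'$ with probability at most $CMr_1\sigma^{-4}=C\sigma$. Otherwise $d(\hat\pi,\pi)\ge\pi(A')\ge\pi(A)$.

*Some unit vector $a$ has $a^\top\Sigma a<\sigma^2$.* With probability at least $1-e/M$, all samples lie in a fixed slab $B=\{a^\top\theta\in I\}$ with $|I|=4\sigma\log M$. In that event $d(\hat\pi,\pi)\ge\pi(B^c)\ge\pi(A)-\pi(A\cap B)$. On $A\cap B$, the expression in Lemma 4 equals $a^\top\theta-a_4\zeta$ and lies in an interval of length $|I|+2r_1$. The $\psi$-marginal of $\pi$ is at most $K\nu$, because $\pi\le Kq^*$. Hence $\pi(A\cap B)\le CK(\sigma\log M)^{1/4}$.

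Combining the cases,

$$
\mathbb E[1-d(\hat\pi,\pi)\mid\mathbf y]\le\pi(A^c)+C\sigma+CK(\sigma\log M)^{1/4}.
$$

Multiplying by $\mathbf 1\{\Delta\le r_0\}$ and applying (12) and (2) proves (a).

**Part (b).** By (a) and Markov's inequality,

$$
\mathbb P\big(d(\hat\pi,\pi)\le1-\varepsilon,\ \Delta\le r_0\big)=o(1/\log M).
$$

Fix $u>0$ and $(\beta,\gamma,\delta)$, and let $\alpha=u/\log M$. Lemma 1(a) gives

$$
\mathbb P(|y_1-\zeta|\le r_0/2\mid\theta)\to\exp(-e^{(1+\eta)u}).
$$

Two such observations imply $\Delta\le r_0$. The prior density of $u$ is $1/(2\log M)$ on $(0,2\log M]$, so Fatou's lemma yields

$$
\liminf_{M\to\infty}\,(\log M)\,\mathbb P(\Delta\le r_0,\ \alpha\log M\le b)\ge\frac12\int_0^bP_T((1+\eta)u)\,du .
$$

Subtracting the negligible event above and letting $\eta\downarrow0$ proves (b).

**Part (c).** Apply Lemma 3 with $q=p$ and $\lambda=M^{1/4}$. It suffices to prove, for large $M$, that $\mathbb P(w(\theta)>M^{1/4})\le C_T/\log M$ under the joint law of $(\theta,\mathbf y)$. By (1),

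$$
w(\theta)\le K\cdot\frac{\nu(\psi)}{p(\psi)}\cdot\max\Big\{1,\ 2D\max_tf_\theta(y_t)\Big\}.
$$

The first two factors have finite means, so each exceeds $M^{1/12}$ with probability at most $C_TM^{-1/12}$.

For the third, let $s$ be large and suppose $\gamma\ge e^{-s/4}$. By (6), $f_\theta(y_t)>e^s$ forces $\alpha\le\frac13$ and $\alpha\log(|y_t-\zeta|/\gamma)<-\alpha s/2$. By Lemma 1(a), this has probability at most $Ce^{-\alpha s/4}$ given $\theta$. Consequently,

$$
\mathbb P(f_\theta(y_t)>e^s)\le Ce^{-s/4}+C\int_0^{1/3}e^{-\alpha s/4}\,d\alpha\le C/s .
$$

Taking $e^s=M^{1/12}/(2D)$ and summing over $t$ proves (c). ∎
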